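# The largest safe improvement on least squares in the multicollinear regression model: a harmonic mean law for Liu-type estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under multicollinearity, ridge and Liu-type estimators can be much better than least squares, but they can also be worse. This paper determines how much of the improvement can be kept safely, in the Gaussian linear model with any design of full column rank. Let $Q$ be the squared distance between least squares and the Liu-type estimator with parameters $\lambda>0$ and $0<d<1$. Under the normal prior for which the latter is Bayes, its average gain in mean squared error is the arithmetic mean of $Q$. For known error variance, we prove that the largest average gain of any estimator that is never worse than least squares lies between $H$ and $4H/d$, where $H$ is the *harmonic* mean of $Q$. A shifted harmonic mean gives the same bounds for every permitted excess risk, and in that generality both constants are best possible. For arbitrary centered normal priors, including the ridge prior, the law holds up to a logarithmic factor. For $3\le p<n$ and unknown variance, we give a closed-form estimator without tuning parameters that dominates least squares and attains a universal fraction of $H$ for all $\lambda$ and $d$ at once.

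**Keywords:** Multicollinearity; Liu-type estimator; Ridge regression; Minimax estimation; Restricted Bayes risk; Stein effect.

## 1 Introduction

When the predictors of a linear model are nearly dependent, a few small eigenvalues of the Gram matrix account for most of the mean squared error of least squares. The usual remedy is to accept some bias. The ridge estimator [14], the Liu estimator [15] and its two-parameter form [18] are built on this idea.

The broken adaptive ridge [10] and the broken adaptive Liu-type (BALT) estimator of Lukman, Ali and Adewuyi [16] add variable selection. The authors of [16] aim at shrinkage that treats large and small eigenvalues differently. Their theory assumes eigenvalues bounded away from zero, however, so it does not say what can be gained under multicollinearity.

The classical superiority theorems do not settle this either. They show that a biased estimator beats least squares when its tuning parameters satisfy an inequality involving the unknown coefficients. A user cannot check that inequality. The question that remains is how much can be gained by an estimator that is *never* worse than least squares, or never worse by more than a stated amount.

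This is the restricted Bayes problem of Hodges and Lehmann [13]. It was studied in one dimension by Efron and Morris [11] and Bickel [5], and in several dimensions by Berger [4] and Chen [9]. With three or more predictors, estimators dominating least squares exist for every design [2], and many have been constructed [1, 7, 17]. Berger [3] and Tan [20] obtained dominating estimators that keep nearly the whole Bayes gain when no direction contributes a noticeable share of it. Under multicollinearity, one or two directions often contribute almost all of it. For that case we know of no matching upper and lower bounds on the restricted Bayes gain.

This paper gives such bounds for every design of full column rank, under normal errors. There are three results.

1. Safety replaces an arithmetic mean by a harmonic mean. For known variance and Liu-type priors with $d>0$, this law is accurate to a factor $4/d$ among all estimators, in every dimension. The lower bound is attained by a Liu-type estimator whose parameter $d$ is a data-dependent matrix.
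2. For all centered normal priors, and for the gain at any single parameter value, the law is accurate up to a logarithm.
3. For $3\le p<n$, one explicit dominating estimator attains the harmonic mean up to a universal constant for all Liu-type priors simultaneously. It uses neither the prior nor the error variance.

The number of near dependencies turns out to be decisive. Suppose that $r$ eigenvalues equal $1/\kappa$ and the others equal one, with $p\ge3$, $\lambda$ and $d>0$ fixed. The fraction of the least squares risk that can safely be removed on average is of order $\kappa^{-1/2}$ for $r=1$, of order $1/\log\kappa$ for $r=2$, and of order one for $r\ge3$.

Section 2 defines the estimators. Section 3 states their finite-sample properties. Section 4 gives two analytic examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Estimation methods

Consider the model

$$y=Z\theta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

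where $Z\in\mathbb R^{n\times p}$ has rank $p$. Let $G=Z^\top Z$ have eigenvalues $0<g_1\le\dots\le g_p$ and orthonormal eigenvectors $v_1,\dots,v_p$. Put $x=Z^\top y$, so that $\hat\theta^{LS}=G^{-1}x$. The *gain* of an estimator $\hat\theta$ over least squares is

$$\Delta(\theta)=\operatorname{tr}G^{-1}-\sigma^{-2}E_\theta\|\hat\theta-\theta\|^2 .$$

For $\eta\ge0$, we call $\hat\theta$ *$\eta$-safe* if $\Delta(\theta)\ge-\eta$ for every $\theta\in\mathbb R^p$.

Let $\Gamma$ be positive semidefinite, and let $\bar\Delta(\Gamma)$ be the average of $\Delta$ under the prior $N(0,\sigma^2\Gamma)$. The quantity of interest is

$$V_\eta(\Gamma)=\sup\{\bar\Delta(\Gamma):\hat\theta\text{ is }\eta\text{-safe}\}.\tag{2}$$

The supremum is over all estimators, and they may use both $\sigma$ and $\Gamma$.

Under the prior, $x\sim N(0,\sigma^2S)$ with $S=G+G\Gamma G$, and the Bayes estimator is $\hat\theta^\Gamma=\hat\theta^{LS}-S^{-1}x$. In particular, the Liu-type estimator

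$$\hat\theta^{LT}=(G+\lambda I)^{-1}(G+\lambda dI)\hat\theta^{LS},\qquad\lambda>0,\quad 0\le d<1,\tag{3}$$

is Bayes for the *Liu-type prior*

$$\Gamma_{\lambda,d}=\frac{dG^{-1}+\lambda^{-1}I}{1-d},\qquad\text{for which}\quad S=\frac{G+G^2/\lambda}{1-d}.\tag{4}$$

Ridge regression is the case $d=0$. The sign of $d$ follows [18] and is opposite to that in [16].

Let $a_1\ge\dots\ge a_p$ be the eigenvalues of $S^{-1}$. Under the prior,

$$Q=\sigma^{-2}\|\hat\theta^{LS}-\hat\theta^\Gamma\|^2\ \sim\ \sum_{j=1}^pa_j\xi_j^2,\qquad\xi\sim N(0,I_p).$$

Define

$$A=EQ=\sum_ja_j,\qquad H_\eta(\Gamma)=\frac1{E[(Q+\eta)^{-1}]}-\eta .\tag{5}$$

The arithmetic mean $A$ is the average gain of the Bayes estimator, so $V_\eta\le A$. The number $H_0$ is the harmonic mean of $Q$, and $H_\eta\le A$ by Jensen's inequality. It is computed from

$$E[(Q+\eta)^{-1}]=\int_0^\infty e^{-\eta t}\prod_j(1+2a_jt)^{-1/2}\,dt .\tag{6}$$

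For $\eta=0$, this is the classical integral for the Newtonian capacity of an ellipsoid, up to normalization.

**Remark 1** (Orthogonal Case)**.** *If $S^{-1}=aI$ and $p\ge3$, then $A=pa$ and $H_0=(p-2)a$. The latter is exactly the average gain of the James–Stein estimator.*

### 2.1 The harmonic Liu-type estimator

Suppose that $\sigma$ is known, and that $\eta>0$ or $p\ge3$. For $t\geq0$ put

$$\omega_t(x)=e^{-\eta t}\det(I+4tS^{-1})^{-1/2}\exp\Big\{-\frac{x^\top(S+4tI)^{-1}x}{4\sigma^2}\Big\}.$$

The harmonic Liu-type (HLT) estimator is

$$\hat\theta^{HLT}=\hat\theta^{LS}-M(x)x,\qquad M(x)=\frac{\int_0^\infty\omega_t(x)(S+4tI)^{-1}dt}{\int_0^\infty\omega_t(x)\,dt}.\tag{7}$$

For the prior (4), this is (3) with $dI$ replaced by the matrix $I-(1-d)SM(x)$. Each eigendirection thus receives its own data-dependent Liu parameter between $d$ and $1$.

### 2.2 A tuning-free spectral estimator

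Now let $3\le p<n$, let $\sigma$ be unknown, and write $x_j=v_j^\top Z^\top y$. Split $\{1,\dots,p\}$ into the blocks

$$B_0=\{1,2,3\},\qquad B_k=\{j\le p:3\cdot2^{k-1}<j\le3\cdot2^k\},\quad k\ge1,$$

omitting empty ones. With $c_k=(|B_k|-2)_+$, define

$$w=\sum_{k\ge1}\frac{c_k^2}{\|x_{B_k}\|^2},\qquad\ell^2=\frac1{x_3^{-2}+w},\qquad\rho^2=x_1^2+x_2^2,\qquad L=1+\frac12\log\Big(1+\frac{\ell^2}{\rho^2}\Big).$$

For $j\in B_k$, let

$$\psi_j=\frac1{16}\left[\frac{11c_k}{\|x_{B_k}\|^2}+\frac{3\cdot\mathbf 1\{j\le2\}}{\rho^2L}+\frac{\mathbf 1\{j=1\}}{|x_1|}\Big(\frac1{\rho L^2}+\sqrt w\Big)\right].$$

With $\hat\sigma^2=\|y-Z\hat\theta^{LS}\|^2/(n-p+2)$, the tuning-free spectral (TFS) estimator is

$$\hat\theta^{TFS}=\sum_{j=1}^p(1-\hat\sigma^2g_j\psi_j)_+\,(v_j^\top\hat\theta^{LS})\,v_j .\tag{8}$$

The first term of $\psi_j$ is blockwise Stein shrinkage (see [8]), in the form of Berger [2]. The other terms spend part of its gain on much stronger shrinkage of the two worst-determined components. The logarithmic term is suggested by the weight $1/(\rho\log\rho)^2$ in Leray's two-dimensional Hardy inequality.

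## 3 Finite-sample properties

Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. We use the following conditions.

(C1) Model (1) holds with $\operatorname{rank}Z=p$, and either $\eta>0$ or $p\ge3$.

(C2) For a given $d\in(0,1)$, we have $G\Gamma G\succeq dS$.

(C3) $\Gamma=\sum_j\gamma_jv_jv_j^\top$, and $g_j+\gamma_jg_j^2$ is nondecreasing in $j$.

Every Liu-type prior satisfies (C3), and it satisfies (C2) if $d>0$. No condition limits the degree of multicollinearity. In the excluded case $p\le2$, $\eta=0$, least squares is admissible and $V_0=H_0=0$.

### 3.1 Optimal gain

**Theorem 1** (Harmonic Mean Law)**.** *Assume (C1), with $\sigma$ known.*

*(i) For every $\Gamma$, the HLT estimator satisfies $\Delta(\theta)>-\eta$ for all $\theta$, and $\bar\Delta(\Gamma)\ge H_\eta(\Gamma)$.*

*(ii) Under (C2),*

$$H_\eta(\Gamma)\le V_\eta(\Gamma)\le\frac4d\,H_\eta(\Gamma).\tag{9}$$

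*(iii) Fix $d\in(0,1)$. Over all designs, all priors satisfying (C2) and all $\eta>0$, the infimum of $V_\eta/H_\eta$ is $1$ and the supremum is $4/d$.*

By (iii), no single constant works for all priors and tolerances. A logarithm suffices.

**Theorem 2** (Arbitrary Normal Priors)**.** *Under (C1), for every $\Gamma$,*

$$H_\eta(\Gamma)\le V_\eta(\Gamma)\le C\,H_\eta(\Gamma)\log\frac{2A}{H_\eta(\Gamma)} .$$

*The right-hand side for $\Gamma=0$ also bounds $\sup_\theta\Delta(\theta)$ for every $\eta$-safe estimator.*

The order of $H_\eta$ is determined by three numbers.

**Proposition 1.** *Assume (C1). Put $b=\sum_{j\ge3}a_j$ and $\beta=b+\eta$, with $a_2=0$ if $p=1$. If $\eta\ge A/(2\pi)$, then $A/(2\pi)\le H_\eta\le A$. If $\eta\le A/(2\pi)$, then $H_\eta\ge\eta$ and*

$$H_\eta\asymp\beta+\sqrt{a_1\beta}+\frac{\sqrt{a_1a_2}}{\log(e+a_2/\beta)} .\tag{10}$$

### 3.2 Adaptation

**Theorem 3** (Simultaneous Optimality of TFS)**.** *Let (1) hold with $\operatorname{rank}Z=p$, $3\le p<n$ and $\sigma$ unknown. For every $\sigma>0$, the TFS estimator has the following properties.*

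*(i) $\Delta(\theta)>0$ for every $\theta$.*

*(ii) $\bar\Delta(\Gamma)\ge cH_0(\Gamma)$ for every $\Gamma$ satisfying (C3). In particular,*

$$\bar\Delta(\Gamma_{\lambda,d})\ge\frac{cd}4\,V_0(\Gamma_{\lambda,d})\qquad\text{for all }\lambda>0,\ 0<d<1 .$$

*(iii) If $\lambda\ge g_2$, then $\Delta(\theta)\ge cH_0(\Gamma_{\lambda,0})$ at every $\theta$ with $\max_j(v_j^\top\theta)^2\le\sigma^2/\lambda$.*

Average gain is linear in the prior, and the supremum in (2) is convex in it. Hence TFS is also optimal to within a factor $cd_0/4$ for every mixture of Liu-type priors with $d\ge d_0>0$. For ridge priors, it is optimal up to the logarithm in Theorem 2.

## 4 Examples

### 4.1 Example I: One, two or more near dependencies

Let $g_1=\dots=g_r=1/\kappa$ and $g_{r+1}=\dots=g_p=1$, where $3\le p\le\kappa/2$. Fix $\lambda>0$ and $d\in(0,1)$. Then $a_j$ is of order $\kappa$ for $j\le r$ and of order one otherwise. Table 1 follows from (9) and (10), with constants depending only on $\lambda$ and $d$. TFS attains the first row.

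**Table 1**: Order of $V_\eta/\operatorname{tr}G^{-1}$, the largest fraction of the least squares risk that can be removed on average.

| Permitted excess risk | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|
| $\eta=0$ | $\sqrt{p/\kappa}$ | $1/\log(\kappa/p)$ | $1$ |
| $\eta=\alpha\operatorname{tr}G^{-1}$, $\ p/\kappa\le\alpha\le1/2$ | $\sqrt\alpha$ | $1/\log(1/\alpha)$ | $1$ |

The upper bounds also cover variable selection methods. Let $r\le2$ and let $p$ be fixed. Suppose that BALT, the Lasso or any other procedure, however tuned, removes a fixed fraction of the risk at some $\theta$. By Theorem 2 and Proposition 1, for large $\kappa$ its risk exceeds that of least squares by a fixed fraction at another $\theta$.

### 4.2 Example II: Three predictors

Take $p=3$ and $r=2$ above, with $\Gamma=0$, $\eta=0$ and $\sigma=1$. Formula (6) gives

$$H_0=\frac{\kappa\sqrt{1-1/\kappa}}{\operatorname{arcosh}\sqrt\kappa}.$$

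Berger's dominating estimator $\hat\theta^{LS}-x/\|x\|^2$ [2] gains $E\|x\|^{-2}=\kappa\arctan(\sqrt{\kappa-1})/\sqrt{\kappa-1}$ at $\theta=0$. The two gains are of order $\kappa/\log\kappa$ and $\sqrt\kappa$, respectively.

**Table 2**: Percentage of the least squares risk removed at $\theta=0$.

| $\kappa$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|
| Berger's estimator (exact) | 7.35 | 0.780 | 0.0785 |
| HLT (lower bound $H_0$) | 16.5 | 9.44 | 6.58 |

## 5 Concluding remarks

A Liu-type estimator gains, on average under its prior, the arithmetic mean of its squared distance from least squares. An estimator that is never worse than least squares can gain the harmonic mean and, for $d>0$, at most $4/d$ times as much. For $3\le p<n$, this order is reached without tuning. A linear reparametrization carries the results over to any positive definite quadratic loss and to normal means with unequal variances.

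The results require normal errors and full column rank. The constant in Theorem 3 has not been optimized, and we do not claim that the logarithm in Theorem 2 has the best order. The TFS estimator sets principal components to zero, and does not select among the original variables.

## Appendix: Proofs of the Main Results

By scaling we take $\sigma=1$. Put $\mu=G\theta$, so that $x\sim N(\mu,G)$. Conditioning an estimator on the sufficient statistic $x$ does not decrease its gain. For upper bounds we may therefore assume $\hat\theta=\hat\theta^{LS}-h(x)$. Its gain is

$$\Delta_h=E\big[2(x-\mu)^\top G^{-1}h-\|h\|^2\big],\tag{A.1}$$

which is concave in $h$. If the estimator is $\eta$-safe, its risk is bounded, and hence so is $E_\mu\|h\|^2$. If $h$ is smooth and grows at most polynomially together with its derivatives, integration by parts gives Stein's formula [19],

$$\Delta_h=E\,U(h),\qquad U(h)=2\operatorname{div}h-\|h\|^2 .\tag{A.2}$$

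The class of gain functions is invariant under translation, since $\hat\theta(y+Z\theta_0)-\theta_0$ has gain $\Delta(\theta+\theta_0)$.

The link between risk and Dirichlet integrals is due to Brown [6], and the use of superharmonic functions to Stein [19]. Inequality (A.4) below is a form of the van Trees inequality [12]. The point of our argument is that one explicit potential serves for both bounds.

For positive definite $T$, put $Q_T=\xi^\top T^{-1}\xi$, and let $H_\eta[T]$ be given by (5) with $Q=Q_T$. Thus $H_\eta(\Gamma)=H_\eta[S]$. We have

$$\partial_\eta H_\eta[T]=\frac{E(Q_T+\eta)^{-2}}{\{E(Q_T+\eta)^{-1}\}^2}-1\ge0 .$$

Moreover, $H_\eta\to H_0$ as $\eta\downarrow0$, and $H_\eta\to EQ_T$ as $\eta\to\infty$. The map $T\mapsto H_\eta[T]$ is nonincreasing in the Loewner order, and

$$H_\eta[T/s]=sH_{\eta/s}[T]\le sH_\eta[T]\qquad(s\ge1).\tag{A.3}$$

**Lemma 1.** Assume (C1). Let $f^2$ be the $N(0,T)$ density, with $f>0$, and put

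$$u(x)=f(0)\int_0^\infty e^{-\eta t}\det(I+4tT^{-1})^{-1/2}e^{-x^\top(T+4tI)^{-1}x/4}\,dt .$$

Then

(a) $\eta u-4\nabla^2u=f$;

(b) $\int fu=E(Q_T+\eta)^{-1}$;

(c) $f(x)\,E(2Q_T+\eta)^{-1}\le u(x)\le f(0)\,E(2Q_T+\eta)^{-1}$.

*Proof.* Let $f_t$ be the convolution of $f$ with the $N(0,8tI)$ density. Since $f$ is proportional to the $N(0,2T)$ density, $u=\int_0^\infty e^{-\eta t}f_t\,dt$. Part (a) follows from $\partial_tf_t=4\nabla^2f_t$ on integrating by parts in $t$.

A Gaussian integral gives $\int ff_t=\det(I+2tT^{-1})^{-1/2}=Ee^{-tQ_T}$, which proves (b).

Finally, $\det(I+4tT^{-1})^{-1/2}=Ee^{-2tQ_T}$, and the last factor in the integrand lies between $f(x)/f(0)$ and $1$. This proves (c). □

**Lemma 2.** Let $\eta>0$. For every $\eta$-safe estimator, every $\mu_0$ and every positive definite $T$, the average of $\Delta$ over $\mu\sim N(\mu_0,T)$ is at most $4H_\eta[T]$.

*Proof.* By translation, take $\mu_0=0$. The function $m(\mu)=E_\mu h$ is smooth, and it is bounded together with its first derivatives. By (A.1) and Jensen's inequality, $\Delta\le2\operatorname{div}m-\|m\|^2$. Since $\eta>0$, the function $u$ of Lemma 1 is a Schwartz function. Therefore

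$$\int\Delta\,u^2\,d\mu\le\int\big(-4u\,m^\top\nabla u-u^2\|m\|^2\big)\,d\mu\le4\int\|\nabla u\|^2d\mu .\tag{A.4}$$

Adding $\eta\int u^2$ and using Lemma 1(a) gives $\int(\Delta+\eta)u^2\le\int fu$.

Write $H=H_\eta[T]$. Since $\Delta+\eta\ge0$, Lemma 1(b), (c) and (A.3) yield

$$\int(\Delta+\eta)f^2\le\frac{E(Q_T+\eta)^{-1}}{\{E(2Q_T+\eta)^{-1}\}^2}=\frac{(\eta+H_\eta[T/2])^2}{\eta+H}\le\frac{(\eta+2H)^2}{\eta+H}\le\eta+4H .\qquad\square$$

*Proof of Theorem 1(i).* Apply Lemma 1 with $T=S$. The estimator (7) has $h=-2\nabla\log u$. Since $0\preceq M(x)\preceq S^{-1}$ and the logarithmic gradients of the weights $\omega_t$ are $O(\|x\|)$ uniformly in $t$, formula (A.2) applies. Differentiation gives

$$U(h)=-4\nabla^2u/u=f/u-\eta>-\eta .$$

The marginal density of $x$ is $f^2$. By Jensen's inequality and Lemma 1(b),

$$\bar\Delta(\Gamma)+\eta=\int\frac fu\,f^2\ge\Big(\int\frac uf\,f^2\Big)^{-1}=H_\eta(\Gamma)+\eta .\qquad\square$$

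*Proof of Theorem 1(ii).* Under the prior, $\mu\sim N(0,T)$ with $T=G\Gamma G\succeq dS$. For $\eta>0$, Lemma 2 and (A.3) give

$$V_\eta\le4H_\eta[dS]\le4H_\eta[S]/d .$$

For $\eta=0$, use $V_0\le V_\eta$ and let $\eta\downarrow0$. The lower bound is part (i). □

*Proof of Theorem 1(iii).* The infimum is $1$ because $V_\eta\le A$ and $H_\eta\to A$ as $\eta\to\infty$.

For the supremum, take $p=2$, $G=I$ and $\Gamma=\tau I$ with $\tau=d/(1-d)$. Then (C2) holds. Let $\eta\downarrow0$. By (6), $H_\eta(\Gamma)\sim2(1-d)/\log(1/\eta)$.

Let $\varphi_s$ denote the $N(0,sI_2)$ density. Let $h_0=-2\nabla\log u$, with $u$ from Lemma 1 for $T=I$. By Lemma 1(a) and (c),

$$U(h_0)+\eta\ge\delta\varphi_2,\qquad\delta=\frac{4\pi}{\int_0^\infty e^{-\eta t}(1+4t)^{-1}dt}\sim\frac{16\pi}{\log(1/\eta)} .$$

The vector $h_0(x)$ is $x$ times a weighted mean of $(1+4t)^{-1}$. The weights at $x$ are those at $0$ multiplied by an increasing function of $t$. The mean is therefore largest at $x=0$, where it is at most $\delta/(16\pi)$. Hence $\|h_0(x)\|\le\delta\|x\|$.

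We now perturb $h_0$ so that its gain is concentrated near the origin. Fix $\epsilon>0$. There is a polynomial $P$, of some degree $2N\ge2$, such that

$$\int P\varphi_3=1,\qquad\int P\varphi_3\varphi_\tau\ge(1-\epsilon)\varphi_\tau(0),\qquad\inf_\mu\frac{P(\mu)}{(1+\|\mu\|)^{2N}}>0 .$$

To obtain it, approximate the normalized indicator of a small disc in $L^2(\varphi_3)$ by a polynomial of degree $N$. Square this polynomial, add a small multiple of $(1+\|\mu\|^2)^N$, and normalize.

By the Hermite expansion, $P\varphi_3=\mathcal D\varphi_3$ for a constant-coefficient differential operator $\mathcal D$ of order $2N$ with constant term $1$. Write $\mathcal D=1+2\partial_1\mathcal D_1+2\partial_2\mathcal D_2$, with $\mathcal D_1,\mathcal D_2$ of order at most $2N-1$. Put $\zeta=(\mathcal D_1\varphi_2,\mathcal D_2\varphi_2)$ and $h=h_0+\delta\zeta$. With constants $C_P$ depending only on $P$, we have $\|\zeta\|\le C_P(1+\|x\|)^{2N-1}\varphi_2$, and so

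$$U(h)+\eta\ge\delta\,\mathcal D\varphi_2-C_P\,\delta^2(1+\|x\|)^{2N}\varphi_2 .$$

Convolve with $\varphi_1$. The first term becomes $\delta P\varphi_3$. The convolution of $(1+\|x\|)^{2N}\varphi_2$ with $\varphi_1$ equals $\varphi_3(\mu)E(1+\|Y\|)^{2N}$ with $Y\sim N(2\mu/3,2I/3)$, and this is at most $C_PP\varphi_3$. Hence

$$\Delta_h+\eta\ge\delta(1-C_P\delta)P\varphi_3 .$$

For small $\eta$ the estimator is thus $\eta$-safe. Since $\eta=o(\delta)$ and $\varphi_\tau(0)=(1-d)/(2\pi d)$, its average gain is at least

$$(1-\epsilon-o(1))\,\delta\varphi_\tau(0)=(1-\epsilon-o(1))\,\frac4d\,H_\eta(\Gamma).$$

As $\epsilon$ is arbitrary, the supremum is $4/d$. □

*Proof of Proposition 1.* Let $\Phi(t)=\prod_j(1+2a_jt)^{-1/2}$. Since $\Phi(t)\le(2At)^{-1/2}$, formula (6) gives $E(Q+\eta)^{-1}\le\sqrt{\pi/(2A\eta)}$ for $\eta>0$. Hence $H_\eta\ge\eta$ when $\eta\le A/(2\pi)$. By monotonicity, $H_\eta\ge A/(2\pi)$ for larger $\eta$.

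Put $\Psi(t)=\{(1+2a_1t)(1+2a_2t)\}^{-1/2}$ and $K=H_\eta+\eta$, and define $K'$ by $1/K'=\int_0^\infty e^{-\beta t}\Psi\,dt$. We claim that

$$K\le K'\le40e\,K .\tag{A.5}$$

The first inequality follows from $\Phi\ge e^{-bt}\Psi$. If $b=0$, then $K=K'$. Otherwise put $t_0=8/b$. For $t\ge t_0$,

$$-\frac{2t\Phi'(t)}{\Phi(t)}=\sum_j\frac{2a_jt}{1+2a_jt}\ge\frac52 .$$

Indeed, if $2a_3t\ge5$, the first three terms suffice. If not, the terms with $j\ge3$ sum to at least $bt/3\ge8/3$. Thus $\Phi(t)\le\Phi(t_0)(t/t_0)^{-5/4}$ for $t\ge t_0$, and

$$\int_{t_0}^\infty e^{-\eta t}\Phi\le4t_0e^{-\eta t_0}\Phi(t_0)\le4\int_0^{t_0}e^{-\eta t}\Phi .$$

Since $\Phi\le\Psi$ and $\Psi$ is decreasing,

$$\frac1K\le5\int_0^{8/b}e^{-\eta t}\Psi\le40\int_0^{1/b}e^{-\eta t}\Psi\le\frac{40e}{K'} .$$

This proves (A.5).

Monotonicity of $\Psi$ also gives $1/K'\asymp\int_0^{1/\beta}\Psi$. Splitting this integral at $1/a_1$ and $1/a_2$, we find

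$$K'\asymp\begin{cases}\beta,&a_1\le\beta,\\ \sqrt{a_1\beta},&a_2\le\beta\le a_1,\\ \sqrt{a_1a_2}/\log(e+a_2/\beta),&\beta\le a_2 .\end{cases}$$

In each case, the other two terms of (10) are at most a constant multiple of the displayed one. Finally, $H_\eta\le K\le2H_\eta$ when $\eta\le A/(2\pi)$. □

*Proof of Theorem 2.* The lower bound is Theorem 1(i). For the upper bound we may assume $\eta>0$, by continuity. If $\eta\ge A/(2\pi)$, the bound follows from $V_\eta\le A\le2\pi H_\eta$. So let $\eta<A/(2\pi)$, write $H=H_\eta(\Gamma)$, and let $h$ be $\eta$-safe.

*Step 1: reduction to at most two dimensions.* Under the prior $N(G^{-1}\mu,\Gamma)$, we have $x\sim N(\mu,S)$ and $E[\hat\theta^{LS}-\theta\mid x]=S^{-1}(x-\mu)$. In coordinates that diagonalize $S$, the average gain is

$$\Delta_S(\mu)=\sum_jE\big[2a_j(x_j-\mu_j)h_j-h_j^2\big]\ge-\eta .$$

We must bound $\Delta_S(0)$.

Let $s=\min(p,2)$, and take $\mu=(\mu',0)$ with $\mu'\in\mathbb R^s$. The $j$th term is at most $a_j$, so the terms with $j>s$ sum to at most $b$. For $j\le s$, replace $h_j$ by $\bar h_j=E[h_j\mid x_1,\dots,x_s]$. This function does not depend on $\mu'$, and the replacement does not decrease the $j$th term. Hence

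$$\Delta_S(\mu',0)\le b+\Delta'(\mu'),$$

where $\Delta'$ is the gain (A.1) of $\bar h$ in the $s$-dimensional model with Gram matrix $S'=\operatorname{diag}(1/a_j)_{j\le s}$. In particular, $F=\Delta'+\beta$ is nonnegative, and $\Delta_S(0)\le F(0)$.

*Step 2: local bounds.* Rescale the $j$th coordinate by $\sqrt{a_j}$, and let $\varphi$ be the standard normal density on $\mathbb R^s$. Then

$$F=\beta+2\sum_{j\le s}\sqrt{a_j}\;\bar h_j*\partial_j\varphi-\|\bar h\|^2*\varphi .\tag{A.6}$$

Apply Lemma 2 in the reduced model, with tolerance $\beta$ and $T=S'$. Together with (A.5) and $\eta\le H$, it gives

$$F*\varphi\le\beta+4H_\beta[S']\le4K'\le CH .$$

Also, $F\ge0$ and the Cauchy–Schwarz inequality give $\|\bar h\|^2*\varphi\le2\beta+4A\le8A$. Thus, on every unit cube,

$$\int F\le CH,\qquad\int\|\bar h\|^2\le CA,\qquad\int\|\bar h\|\le C\sqrt A .\tag{A.7}$$

*Step 3: from averages to a point.* Fix a Schwartz function $J$ on $\mathbb R^s$ whose Fourier transform equals one on the unit ball. For $\Lambda\ge1$, put $J_\Lambda(z)=\Lambda^sJ(\Lambda z)$. Since $|J_\Lambda(z)|\le C\Lambda^2(1+\|z\|)^{-3}$ and $F\ge0$, (A.7) gives $|J_\Lambda*F(0)|\le C\Lambda^2H$.

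The Fourier transform of $R=\varphi-J_\Lambda*\varphi$ is $\{1-\hat J(\cdot/\Lambda)\}e^{-\|\cdot\|^2/2}$, which vanishes on the ball of radius $\Lambda$. This transform, its products with the coordinates, and their derivatives up to order three all have $L^1$ norm at most $Ce^{-\Lambda^2/4}$. Therefore

$$|R(z)|+\|\nabla R(z)\|\le Ce^{-\Lambda^2/4}(1+\|z\|)^{-3}.$$

The function $F-J_\Lambda*F$ is given by (A.6) with $\beta$ removed and $\varphi$ replaced by $R$. By (A.7), it is bounded by $CAe^{-\Lambda^2/4}$. Taking $\Lambda^2=4\log(2A/H)$ yields $F(0)\le CH\log(2A/H)$.

The last assertion of the theorem follows by translation. □

*Proof of Theorem 3.* The estimator is scale equivariant, so we may still take $\sigma=1$. We work in the basis $v_1,\dots,v_p$, in which the $x_j$ are independent.

*Step 1: the positive part and the variance estimate.* The factor $t_j=1-\hat\sigma^2g_j\psi_j$ is even in $x_j$. Condition on $|x_j|$, on the other coordinates and on $\hat\sigma$. The conditional mean of $\theta_j\hat\theta_j^{LS}$ is nonnegative. When $t_j<0$, the conditional risk of $t_j\hat\theta^{LS}_j$ is therefore at least $\theta_j^2$. Taking positive parts thus cannot increase the risk, as in [21, Theorem 4].

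It suffices to treat $\hat\theta^{LS}-\hat\sigma^2h$, where $h_j=\psi_jx_j$. The variable $\hat\sigma^2$ is independent of $x$, and

$$E\hat\sigma^2=E\hat\sigma^4=\frac{n-p}{n-p+2}\ge\frac13 .$$

The gain of this estimator is this common value times $\Delta_h$.

*Step 2: a lower bound for $\Delta_h$.* Write $16h=11h^{(1)}+3h^{(2)}+h^{(3)}+h^{(4)}$, where

$$h^{(1)}_{B_k}=\frac{c_kx_{B_k}}{\|x_{B_k}\|^2},\quad h^{(2)}=\frac{x_1v_1+x_2v_2}{\rho^2L},\quad h^{(3)}=\frac{\operatorname{sgn}(x_1)}{\rho L^2}\,v_1,\quad h^{(4)}=\operatorname{sgn}(x_1)\sqrt w\,v_1 .$$

Put

$$W=\frac1{\rho^2+x_3^2}+w,\qquad X=\frac1{\rho^2L^2},\qquad q=\frac{\ell^2}{\ell^2+\rho^2}.$$

Neither $w$ nor $\ell$ depends on $(x_1,x_2)$, and

$$\partial_\rho(1/L)=\frac q{\rho L^2},\qquad(1-q)X\le\frac1{\rho^2+\ell^2}\le W .\tag{A.8}$$

The last inequality holds because $t\mapsto t/(1+\rho^2t)$ is subadditive and $\ell^{-2}=x_3^{-2}+w$.

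We have $EW<\infty$, since only blocks of size at least three contribute. By (A.8), $\iint qX\,dx_1dx_2=2\pi$, so also $EX<\infty$. All four fields are therefore square integrable.

The usual James–Stein calculation, applied in each block, gives $\Delta_{h^{(1)}}=EW$.

For $h^{(2)}$, condition on $x_3,\dots,x_p$ and apply the divergence theorem outside a small disc around $\rho=0$. The flux through its boundary is $2\pi/L$, which tends to zero with the radius. Outside the disc, $\operatorname{div}h^{(2)}=qX$. Hence

$$\Delta_{h^{(2)}}=E(2q-1)X\ge EX-2EW .$$

For the last two fields, integrate by parts in $x_1$, including the jump at zero. Let $f_1$ be the density of $x_1$, and let $L_0$ be the value of $L$ at $x_1=0$. Away from the jump, $\partial_1h_1^{(3)}=(|x_1|/\rho)(2q/L-1)X\in[-X,X]$, and $\|h^{(3)}\|^2\le X$. Thus

$$\Delta_{h^{(3)}}\ge-3EX+4f_1(0)E\frac1{|x_2|L_0^2},\qquad\Delta_{h^{(4)}}=-Ew+4f_1(0)E\sqrt w .$$

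Concavity of (A.1) and $w\le W$ now give

$$4\Delta_h\ge EW+f_1(0)\,E\sqrt w+f_1(0)\,E\frac1{|x_2|L_0^2}>0 .\tag{A.9}$$

This proves (i).

*Step 3: comparison with $H_0$.* In case (ii), the prior has independent coordinates. Averaging (A.9) over it gives the same expression with independent $x_j\sim N(0,1/a_j)$. In case (iii), we use (A.9) at the given $\theta$, with $1/a_j=g_j+g_j^2/\lambda$. In both cases $a_1\ge\dots\ge a_p$, and the following hold:

- $Ex_j^2\le1/a_j$ for every $j$.
- For $j=1,2$, the density of $x_j$ is at least $c\sqrt{a_j}$ on $[-a_j^{-1/2},a_j^{-1/2}]$.

In case (iii), the second property holds because $\lambda\ge g_2$ implies $|Ex_j|\le\sqrt{g_j}$ and $g_j\le1/a_j\le2g_j$ for $j\le2$.

Put $b'=\sum_{k\ge1}c_k^2/E\|x_{B_k}\|^2$. A complete block $B_k$ with $k\ge1$ has $n_k=3\cdot2^{k-1}$ elements and last index $2n_k$. It contributes at least $n_ka_{2n_k}/9$ to $b'$, while the next block contributes at most $2n_ka_{2n_k}$ to $b$. The indices $3,\dots,6$ contribute at most $4a_3$ to $b$. Hence

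$$b\le4a_3+18b'.\tag{A.10}$$

The map $(t_k)\mapsto(\sum_kc_k^2/t_k)^{-1}$ is concave on the positive orthant. Jensen's inequality and (A.10) therefore give

$$EW\ge\frac{a_3}3+b'\ge\frac b{18},\qquad E\sqrt w\ge\sqrt{b'},\qquad E\ell^2\le\frac1{a_3+b'}\le\frac{18}b .$$

By the density bound, $q\le1$ and (A.8),

$$E\Big[\frac1{|x_2|L_0^2}\,\Big|\,\ell\Big]\ge c\sqrt{a_2}\int_0^{a_2^{-1/2}}\frac{q\,d\rho}{\rho L^2}=\frac{c\sqrt{a_2}}{1+\frac12\log(1+a_2\ell^2)} .$$

The right-hand side is convex and decreasing in $\ell^2$. By Jensen's inequality again, the right-hand side of (A.9) is at least

$$c\Big\{b+\sqrt{a_1b'}+\frac{\sqrt{a_1a_2}}{\log(e+a_2/b)}\Big\}.\tag{A.11}$$

If $b\ge8a_3$, then $b'\ge b/36$ by (A.10). If $b<8a_3$, then $a_2/b>1/8$, and $\sqrt{a_1b}$ is at most a constant times the last term of (A.11). In either case we may replace $b'$ by $b$ in (A.11), after changing $c$. By Proposition 1, the result is at least $cH_0$. This proves (iii) and the first claim of (ii). The second claim of (ii) follows from (9). □
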